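# LEMARÉCHAL'S BFGS BUNDLE METHOD WITH NONINCREASING WEIGHTS MINIMIZES EVERY COERCIVE CONVEX FUNCTION IF AND ONLY IF THE WEIGHTS VANISH

Claude

*Autonomous unpublished manuscript*

## PREFACE

In 1978, Lemaréchal [8] combined cutting planes and the BFGS formula in a single descent method. His convergence theorem assumes that the inverse quasi-Newton matrices stay uniformly positive definite, a property he expected the line search to provide. This report determines what happens without that assumption.

## SUMMARY

We show that the 1978 method can converge to a nonoptimal point of a convex function of two variables. We then multiply the quadratic term of its direction-finding problem by a scalar weight. If the weights tend to zero, however slowly, the method minimizes every convex function with bounded level sets. The BFGS matrices are built from the actual steps and subgradient differences. They are never damped or reset, and they may grow exponentially.

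Weights bounded away from zero cannot give this result in any dimension greater than one. For nonincreasing weights, the condition is therefore exact.

## ABSTRACT

Section 1 recalls the method of [8] and the hypothesis left open there.

Section 2 reviews later work on variable metrics for nonsmooth functions.

Section 3 introduces the weighted method and proves convergence without assuming bounded matrices. Under the bounded level set assumption, it also proves that no weight is needed for differentiable objectives. With vanishing weights, convergence is linear in the number of serious steps at sharp minima and at nondegenerate minima of max-functions.

Section 4 constructs a counterexample for any weights bounded away from zero, including the original method.

## 1. BASIC CONCEPTS

**1.1.** Let $f:\mathbb R^N\to\mathbb R$ be convex and bounded below. At each $x$ we can compute $f(x)$ and one subgradient $g(x)$. The starting point is $x_1$, and we set
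$$S=\{x: f(x)\le f(x_1)\},\qquad f^*=\inf f .$$
The set $S$ is bounded exactly when $f$ is coercive. We fix $0<m_2<m_1<1$ and write $\omega=1-m_1$.

**1.2.** Each evaluation gives a *cut*, that is, an affine minorant of $f$. Relative to the current point $x$, the stored cuts read
$$f(z)\ge f(x)-\alpha^i+(g^i,z-x),\qquad \alpha^i\ge0 .$$
One of them is the cut at $x$ itself, with slope $g(x)$ and $\alpha^i=0$. Given a symmetric positive definite $B$ and a *weight* $\theta\in(0,1]$, the direction $d$ solves
$$\begin{cases}\min\ v+\frac\theta2(d,Bd)\\ -\alpha^i+(g^i,d)\le v\quad\text{for all }i .\end{cases}\tag{1}$$
In [8], $\theta=1$.

Let $\lambda^i$ be multipliers for (1); they are nonnegative and sum to one. Put
$$p=\sum\lambda^ig^i,\qquad e=\sum\lambda^i\alpha^i,\qquad \delta=-v .$$
The optimality conditions and the cut at $x$ give
$$\theta Bd=-p,\qquad \delta=\theta(d,Bd)+e,\qquad (g(x),d)\le-\delta .\tag{2}$$
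Averaging the cuts gives
$$f(z)\ge f(x)-e+(p,z-x)\quad\text{for all }z .\tag{3}$$

**1.3.** If $f(x+d)>f(x)-m_2\delta$, we store the cut at $x+d$ and solve (1) again. This is a *null step*. Otherwise we make a *serious step* to $x+td$, where $t\ge1$ satisfies

(a) $(g(x+td),d)\ge-m_1\delta$,

(b) $f(x+td)\le f(x)-m_2t\delta$.

We take $t=1$ whenever it is acceptable.

Such a $t$ can be found when $\delta>0$. The convex function $\psi(t)=f(x+td)-f(x)+m_2t\delta$ satisfies $\psi(0)=0$ and $\psi(1)\le0$, and tends to $+\infty$. Hence, for $t\ge0$, (b) holds exactly on an interval $[0,t^*]$ with $t^*\ge1$ and $\psi(t^*)=0$. By convexity, $(g(x+td),d)\ge\psi(t)/t-m_2\delta$, so (a) holds at and near $t^*$. Doubling followed by bisection on (b) therefore succeeds after finitely many trials.

The subscript $k$ counts serious steps only. Thus $d_k,p_k,e_k,\delta_k,t_k$ belong to the step from $x_k$ to $x_{k+1}$. With
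$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,$$
the BFGS formula is
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{(s_k,B_ks_k)}+\frac{y_ky_k^T}{(y_k,s_k)} .\tag{4}$$

**1.4.** Theorems 2 and 3 of [8] show that $\delta$ eventually falls below any positive tolerance, provided the subgradients stay bounded. Theorem 1 of [8] deduces approximate optimality, but only if the $B_k^{-1}$ are uniformly positive definite, that is, if the $B_k$ are bounded. This is the hypothesis we remove.

## 2. VARIABLE METRICS FOR NONSMOOTH FUNCTIONS

**2.1.** One line of later work controls the matrices or changes the data entering the update. Bonnans, Gilbert, Lemaréchal and Sagastizábal [1], and Lemaréchal and Sagastizábal [10], use conditions of the type $\sum1/\lambda_{\max}(A_k)=\infty$ on the metrics $A_k$. The papers [1], [10] and [15] develop quasi-Newton methods based on the Moreau–Yosida regularization. Lukšan and Vlček [14] add corrections to the matrices. Curtis, Robinson and Zhou [2] damp $y_k$ so that $|y_k|^2/(y_k,s_k)$ stays bounded.

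**2.2.** Another line keeps (4) intact and uses no cuts, following Lewis and Overton [11]. Guo and Lewis [4] extend Powell's theorem [16] to certain functions that are nonsmooth at the minimizer. Xie [17] proves convergence on several structured convex classes, including all norms. Xie also gives a polyhedral function in the plane on which BFGS converges to a nonoptimal point. That example concerns directions computed from one gradient, and does not decide the behavior of (1).

**2.3.** We know of no published theorem that covers all coercive convex functions while applying (4), without correction, to the actual pairs $(s_k,y_k)$. Theorem 4 does this, and Theorem 10 shows that its condition is exact for nonincreasing weights.

Several ingredients are borrowed. A scalar parameter in the quadratic term is standard [7], [10], as is a stopping test based on $p$ and $e$ [6]. The study of $\operatorname{tr}B_k$ is Powell's technique [16]. Xie [17] exploits the negative term of (4) in the nonsmooth case by testing $B_k$ against comparison vectors and matrices. Our contribution is the effect of the weight on that term, its consequences, and the counterexample.

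Our rates count serious steps. We do not improve the bounds on the total number of evaluations known for Euclidean bundle methods [3], [12].

## 3. A WEIGHTED METHOD

### 3.1. Motivation

Formula (4) removes one rank-one term and adds another. Near a kink, the added term can be of order $1/\delta_k$, which is unbounded. However, the removed term has trace at least $|p_k|^2/(\theta_k\delta_k)$.

Thus, if the weight is small and $p_k$ is not, the trace decreases. The weight need not offset the size of $B_k$. It only has to tip the balance between these two terms.

### 3.2. Justification

**Theorem 1:** *At a serious step with $\delta_k>0$, we have $(y_k,s_k)\ge\omega\delta_k$, so $B_{k+1}$ is positive definite. Moreover,*
$$B_{k+1}\preceq B_k+\frac1{\delta_k}\Big(\frac{y_ky_k^T}{\omega}-\frac{p_kp_k^T}{\theta_k}\Big),\tag{5}$$
$$|p_k|^2\le\theta_k\lambda_{\max}(B_k)\,\delta_k .\tag{6}$$
*Over all serious steps,*
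$$\sum\delta_k\le\sum t_k\delta_k\le\frac{f(x_1)-f^*}{m_2}.\tag{7}$$

*Proof:* By (a) and (2), $(y_k,s_k)\ge\omega t_k\delta_k\ge\omega\delta_k$. By (2), the term removed in (4) is
$$\frac{p_kp_k^T}{\theta_k^2(d_k,B_kd_k)},$$
and $\theta_k(d_k,B_kd_k)\le\delta_k$. This proves (5).

Next, $|p_k|^2=\theta_k^2|B_kd_k|^2\le\theta_k^2\lambda_{\max}(B_k)(d_k,B_kd_k)$, which gives (6). Summing (b) gives (7). Q.E.D.

Inequality (6) uses only (2), so it also holds at null steps.

### 3.3. The Algorithm

Choose $x_1$, a positive definite $B_1$, a weight $\theta_1\in(0,1]$ and a tolerance $\varepsilon\ge0$. Store the cut at $x_1$ and set $k=1$.

> **Step 1.** Solve (1) with $x_k,B_k,\theta_k$. If $|p|\le\varepsilon$ and $e\le\varepsilon$, stop.
>
> **Step 2.** If $f(x_k+d)>f(x_k)-m_2\delta$, store the cut at $x_k+d$ and return to Step 1.
>
> **Step 3.** Find $t_k\ge1$ satisfying (a) and (b). Set $x_{k+1}=x_k+t_kd$ and store the cut there. Compute $B_{k+1}$ by (4) and choose $\theta_{k+1}\in(0,1]$. Increase $k$ and return to Step 1.

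This differs from [8] in the weight and in the stopping test, which there is $\delta\le\varepsilon$. If Step 1 does not stop, then $\delta>0$ by (2), so the algorithm is well defined. If it stops, (3) gives
$$f(z)\ge f(x_k)-\varepsilon|z-x_k|-\varepsilon\quad\text{for all }z ,\tag{8}$$
with no constant depending on $B_k$.

We propose two rules for the weights.

**(R1)** Take any sequence $\theta_k\to0$.

**(R2)** Take
$$\theta_k=\varphi\Big(\frac{\operatorname{tr}B_k}{k\log(k+1)}\Big),$$
where $\varphi$ has values in $(0,1]$, equals $1$ on $(0,1]$, and tends to $0$ at infinity, however slowly.

Rule (R2) eventually leaves smooth problems alone. If $\nabla f$ is $M$-Lipschitz, then $|y_k|^2\le M(y_k,s_k)$. Hence $\operatorname{tr}B_k\le\operatorname{tr}B_1+Mk$, and $\theta_k=1$ for all large $k$.

### 3.4. Convergence

We use the following condition on a run with infinitely many serious steps.

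**(W)** There is a positive nondecreasing sequence $b_k$, with $\sum1/b_k=\infty$, such that $\theta_k|y_k|^2\to0$ along every subsequence on which $\operatorname{tr}B_k/b_k\to\infty$.

If the $g_k$ are bounded, each of (R1) and (R2) implies (W). The hypothesis of [8] also implies (W): with bounded $B_k$ and $b_k=1$, there is no subsequence to consider.

**Theorem 2:** *Suppose there are infinitely many serious steps, the $g_k$ are bounded, and (W) holds. Then $e_k\to0$ and $\liminf|p_k|=0$.*

*Proof:* Since $0\le e_k\le\delta_k$, the first assertion follows from (7).

Suppose that $|p_k|\ge\gamma>0$ for all large $k$. Write $T_k=\operatorname{tr}B_k$ and $Y=\sup|y_k|$. By (6), for large $k$,
$$\delta_k\ge\gamma^2/T_k .\tag{9}$$

There is a constant $K$ such that, for all large $k$,
$$T_k>Kb_k\quad\Longrightarrow\quad\theta_k|y_k|^2\le\omega\gamma^2 .$$
Otherwise, taking $K=1,2,\dots$ in turn would produce a subsequence violating (W).

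Now take traces in (5). If $T_k>Kb_k$, we obtain $T_{k+1}\le T_k$. If $T_k\le Kb_k$, then (9) gives
$$T_{k+1}\le T_k+\frac{Y^2}{\omega\delta_k}\le K'b_k,\qquad K'=K\Big(1+\frac{Y^2}{\omega\gamma^2}\Big).$$
Thus $T_{k+1}\le\max\{T_k,K'b_k\}$ for all large $k$. Since $b_k$ is positive and nondecreasing, $T_k\le K''b_k$ for some $K''$. By (9), $\sum\delta_k=\infty$, which contradicts (7). Q.E.D.

The next result and its proof are Lemaréchal's [8, Theorem 3]. We include them in our notation.

**Theorem 3:** *If infinitely many null steps are made from a point $x$, then $(p,e)\to(0,0)$ along a subsequence, and $x$ minimizes $f$.*

*Proof:* During these steps $\theta$ and $B$ are fixed. Let $d^i,\delta^i$ be the successive solutions. By (2),
$$\theta(d^i,Bd^i)\le\delta^i\le|g(x)|\,|d^i| .$$
So $d^i$, $\delta^i$ and $g(x+d^i)$ are bounded.

For $j>i$, the cut at $x+d^i$ is present in the $j$-th problem. Hence
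$$f(x+d^i)+(g(x+d^i),d^j-d^i)\le f(x)-\delta^j .$$
Since $f(x+d^i)>f(x)-m_2\delta^i$, we get
$$\delta^j-m_2\delta^i\le|g(x+d^i)|\,|d^j-d^i| .$$
Apply this to consecutive indices of a subsequence on which $(d^i,\delta^i)$ converges. The limit of $\delta^i$ must be zero. Then (2) and (6) give $(p,e)\to(0,0)$, and (3) shows that $x$ is optimal. Q.E.D.

We call a run with $\varepsilon=0$ *minimizing* if either $f(x_k)\to f^*$, or there is a last $x_k$ and it minimizes $f$.

**Theorem 4:** *Let $f$ be convex and bounded below. Let the weights follow (R1) or (R2), or more generally let (W) hold whenever there are infinitely many serious steps.*

*(i) If $\varepsilon>0$ and the $g_k$ are bounded, the algorithm stops after finitely many evaluations, at a point satisfying (8). The $g_k$ are bounded in particular if $f$ is Lipschitz or $S$ is bounded.*

*(ii) If $\varepsilon=0$ and $S$ is bounded, the run is minimizing.*

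*Proof:* In an infinite run, Theorem 2 or Theorem 3 provides a subsequence on which $(p,e)\to(0,0)$. For $\varepsilon>0$ the algorithm would then have stopped. Each line search is finite, so (i) follows.

In (ii), a last $x_k$ is optimal by (8) or by Theorem 3. If there is no last one, let $z$ be a minimizer. By (3),
$$f(x_k)-f^*\le e_k+|p_k|\,|x_k-z| .$$
The right side has lower limit zero by Theorem 2, and $f(x_k)$ decreases. Q.E.D.

Condition (W) can also hold because $y_k$ is small. This gives a result for the original weights $\theta_k=1$ that needs neither a Hessian nor a Lipschitz gradient.

**Theorem 5:** *Suppose $S$ is bounded and $f$ is differentiable at every nonoptimal point of $S$. Then every run with $\varepsilon=0$ and weights in $(0,1]$ is minimizing.*

*Proof:* We only have to exclude an infinite sequence with $f(x_k)\downarrow\bar f>f^*$.

Consider the minorant (3) of step $k$. At $x_k$ it lies below $f$ by $e_k$. At $x_{k+1}$ it lies below $f$ by at most
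$$e_k+t_k\theta_k(d_k,B_kd_k)\le t_k\delta_k .$$
Both errors tend to zero by (7). Also $p_k$ is bounded, as we see by taking $z=x_k+p_k/|p_k|$ in (3).

Let $(x',x'',p,g',g'')$ be any cluster point of the bounded sequence $(x_k,x_{k+1},p_k,g_k,g_{k+1})$. Then $p,g'\in\partial f(x')$ and $p,g''\in\partial f(x'')$. Both sets are singletons, because $f(x')=f(x'')=\bar f$. So $g'=p=g''$.

Hence $y_k\to0$ and (W) holds. Theorem 4 gives $\bar f=f^*$, a contradiction. Q.E.D.

### 3.5. Speed of Convergence

Here $S$ is bounded and $\varepsilon=0$. Let $X^*$ be the set of minimizers. Let $L>0$ bound $|g|$ on $S$, and let $R$ bound the distance to $X^*$ on $S$. Put
$$\Delta_k=f(x_k)-f^*,\qquad q=(1-m_2/2)^{1/2}.$$

**Theorem 6:** *Let $W_j$, $k_0\le j<k$, be positive definite matrices, nonincreasing in the order $\preceq$. Suppose that for each such $j$ there is $z_j\in X^*$ with*
$$(y_j,W_jy_j)\le\Delta_j,\qquad \theta_j\big(x_j-z_j,W_j^{-1}(x_j-z_j)\big)\le\frac\omega8\Delta_j .\tag{10}$$
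*Then $\Delta_k\le\Delta_{k_0}\,q^{\,k-k_0-U}$, where $U=\frac\omega2\operatorname{tr}(W_{k_0}B_{k_0})$.*

*Proof:* Set $W_k=W_{k-1}$ and $\Psi_j=\frac\omega2\operatorname{tr}(W_jB_j)\ge0$. By (5), (10) and $W_{j+1}\preceq W_j$,
$$\Psi_{j+1}\le\Psi_j+\frac1{2\delta_j}\Big(\Delta_j-\frac{\omega}{\theta_j}(p_j,W_jp_j)\Big).$$

Call step $j$ *long* if $\delta_j\ge\Delta_j/2$. At a long step, $\Psi_{j+1}\le\Psi_j+1$, and (b) gives $\Delta_{j+1}\le q^2\Delta_j$.

At any other step, (3) gives $(p_j,x_j-z_j)\ge\Delta_j-e_j\ge\Delta_j/2$. The Cauchy–Schwarz inequality and (10) then yield
$$(p_j,W_jp_j)\ge2\theta_j\Delta_j/\omega .$$
Therefore $\Psi_{j+1}\le\Psi_j-\Delta_j/(2\delta_j)\le\Psi_j-1$.

Since $\Psi_{k_0}=U$ and $\Psi_k\ge0$, at least $(k-k_0-U)/2$ steps are long. Q.E.D.

**Theorem 7:** *Let $S$ be bounded.*

*(i) If all weights are at most $\theta$, then*
$$\Delta_k\le\max\Big\{LR\sqrt{32\theta/\omega},\ \Delta_1q^{\,k-1-U}\Big\},\qquad U=\frac{\omega\Delta_1\operatorname{tr}B_1}{8L^2}.$$

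*(ii) Suppose one of the following holds.*

- *The minimum is sharp: $f(x)-f^*\ge\sigma\operatorname{dist}(x,X^*)$ on $S$, with $\sigma>0$.*
- *$f$ is the maximum of finitely many convex functions with locally Lipschitz gradients. At a minimizer $x^*$, zero lies in the relative interior of $\partial f(x^*)$, and $f(x)\ge f^*+\mu|x-x^*|^2$ near $x^*$ with $\mu>0$.*

*Then there is $\bar\theta>0$ such that every run with infinitely many serious steps, and with $\theta_k\le\bar\theta$ for all large $k$, satisfies $\Delta_k=O(q^k)$. In particular this holds under (R1).*

*Proof:* For (i), suppose $\Delta_k$ exceeds the first bound. Then so does each earlier $\Delta_j$. Consequently (10) holds for $1\le j<k$, with $W_j=\Delta_jI/(4L^2)$ and $z_j$ the minimizer nearest to $x_j$. Theorem 6 gives the second bound.

For a sharp minimum, the same choices satisfy (10) whenever $\theta_j\le\bar\theta=\omega\sigma^2/(32L^2)$.

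For a max-function we use the decomposition of [9]. Let $P$ be the orthogonal projector onto the linear span $V$ of $\partial f(x^*)$, and let $Q=I-P$. We claim that there is $K>0$ such that, for $x\in S$ and $\Delta=f(x)-f^*$,
$$|P(x-x^*)|^2\le K\Delta^2,\qquad |Q(x-x^*)|^2\le K\Delta,\qquad |Qg(x)|^2\le K\Delta .$$
The first inequality holds because $\partial f(x^*)$ contains a ball of $V$ centered at zero. Near $x^*$, the second follows from quadratic growth. Near $x^*$, moreover, only functions active at $x^*$ can be active, and their gradients at $x^*$ lie in $V$. Thus $|Qg(x)|=O(|x-x^*|)$, which gives the third. On the rest of $S$, the left sides are bounded and $\Delta$ is bounded away from zero.

Take $z_j=x^*$ and $W_j=c(\Delta_jP+Q)$, with $c=1/(4L^2+4K)$. These matrices are nonincreasing. Since $\Delta_{j+1}\le\Delta_j$, we have
$$(y_j,W_jy_j)\le\Delta_j,\qquad \big(x_j-x^*,W_j^{-1}(x_j-x^*)\big)\le2K\Delta_j/c .$$
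So (10) holds whenever $\theta_j\le\bar\theta=\omega c/(16K)$. In both cases, apply Theorem 6 with a fixed large $k_0$. Q.E.D.

The ratio $q$ depends only on $m_2$. The constant in $O(q^k)$ depends on the run.

Polyhedral functions have sharp minima by Hoffman's bound [5]. If $g$ always returns the slope of an active piece, each null step discovers a new piece. The whole run then contains only finitely many null steps.

These results go beyond the case of bounded metrics. Suppose the minimum is sharp and $X^*$ is a single point. At a long step, $|s_k|\le2\Delta_k/\sigma$, so
$$\lambda_{\max}(B_{k+1})\ge\frac{(y_k,s_k)}{|s_k|^2}\ge\frac{\omega\sigma^2}{8\Delta_k}.$$
At any other step, (3) gives $|p_k|\ge\sigma/2$, and (6) gives $\lambda_{\max}(B_k)\ge\sigma^2/(2\Delta_k)$. The hypothesis of [8] therefore fails on *every* infinite sequence of serious steps converging to such a minimum. With $\theta_k=1/\log(k+2)$, say, even $\theta_kB_k$ grows exponentially along a subsequence.

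### 3.6. Variants

To reduce storage, one can use the limited-memory formula [13]. Then $B_k$ is obtained from $\beta_kI$ by applying (4) with at most $M$ recent pairs. We allow either $\beta_k=1$ or, for $k>1$, $\beta_k=|y_{k-1}|^2/(y_{k-1},s_{k-1})$.

**Theorem 8:** *Under (R1), both conclusions of Theorem 4 hold for these matrices, for every fixed $M\ge1$.*

*Proof:* The inequality $(y_k,s_k)\ge\omega\delta_k$, together with (6), (7) and Theorem 3, remains valid. Only the assertion $\liminf|p_k|=0$ needs a new proof.

Put $\mu_k=\max\{1,1/\delta_1,\dots,1/\delta_{k-1}\}$. An update with the pair $(s_j,y_j)$ increases the largest eigenvalue by at most $|y_j|^2/(\omega\delta_j)$. Since the $y_j$ are bounded, $\lambda_{\max}(B_k)\le C\mu_k$ for some constant $C$, with either choice of $\beta_k$.

If $|p_k|\ge\gamma>0$ for large $k$, then (6) gives, for large $k$,
$$1/\delta_k\le C\theta_k\mu_k/\gamma^2\le\mu_k .$$
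So $\mu_k$ is eventually constant, contradicting $\delta_k\to0$. Q.E.D.

## 4. NECESSITY OF A VANISHING WEIGHT

### 4.1. A Counterexample

We return to the full formula (4).

**Theorem 9:** *Fix $0<m_2<m_1<1$, $\theta_*\in(0,1]$ and $E>0$. Let the weights lie in $[\theta_*,1]$, either prescribed or computed by a deterministic rule from the preceding iterations.*

*There exist a coercive Lipschitz convex function $f$ on $\mathbb R^2$, a subgradient selection $g$, and data $x_1,B_1$ for which the run with $\varepsilon=0$ has these properties:*

- *every step is serious, with $t_k=1$;*
- *each $g(x_k)$ is a limit of gradients at points tending to $x_k$, as required in [8];*
- *$x_k$ converges to a point $\bar x$ with $f(\bar x)\ge f^*+E$.*

*Proof:* We define a path, interpolate it by a convex function, and check that the algorithm follows it.

*The slopes.* Set
$$\Lambda=\max\{1/m_1,\ 1+4/\theta_*\}\ge5,\qquad r=\tfrac12(\Lambda-1)(\Lambda-2)>1 .$$
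For integers $j$, define
$$a_j=(2^{-j},\,1),\qquad u_j=\big(-(\Lambda-1)2^j,\ \Lambda-2\big),\qquad w_j=\Lambda a_j-a_{j-1}.$$
The product $(a_i,u_j)=\Lambda-2-(\Lambda-1)2^{j-i}$ increases with $i$. For $i=j-2,\,j-1,\,j,\,j+1$ its values are
$$2-3\Lambda,\qquad-\Lambda,\qquad-1,\qquad(\Lambda-3)/2 .$$
It follows that
$$(w_{j-1},u_j)=-2r,\qquad(w_j,u_j)=0,\qquad(w_{j+1},u_j)=r .\tag{11}$$

The successive subgradients will be
$$g_{2j+1}=a_j\quad(j\ge0),\qquad g_{2j}=\Lambda a_j\quad(j\ge1).$$
For $i\ge1$ they satisfy
$$(g_i,u_j)\ \begin{cases}\le-\Lambda,&i<2j-1,\\=-\Lambda,&i=2j-1\text{ or }2j,\\=-1,&i=2j+1,\\>0,&i>2j+1 .\end{cases}\tag{12}$$

*The path.* Put $h_{-1}=h_0=1$ and
$$h_{2j+1}=\frac{h_{2j}}{(\Lambda-1)\theta_{2j+1}}\quad(j\ge0),\qquad h_{2j}=\frac{\Lambda h_{2j-3}}{4r\,\theta_{2j}}\quad(j\ge1).\tag{13}$$
Starting from $x_1=0$ and $f_1=0$, let
$$s_k=h_ku_{\lfloor k/2\rfloor},\qquad x_{k+1}=x_k+s_k,\qquad f_{k+1}=f_k+(g_k,s_k).$$
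The weight $\theta_k$ is first used in $h_k$. The recursion therefore also makes sense when $\theta_k$ depends on the earlier data, including the matrix $B_k$ given below.

By the choice of $\Lambda$, we have $h_{2j+1}\le h_{2j}/4$ and $h_{2j}\le h_{2j-3}/4$. Hence $h_{k+4}\le h_k/16$. Since $|u_{j+2}|\le4|u_j|$, we get $|s_{k+4}|\le|s_k|/4$. So $x_k$ converges to some $\bar x$.

*The function.* Let $l_i(x)=f_i+(g_i,x-x_i)$. By (12),
$$(g_m-g_i,s_m)\ge0\quad(i\le m),\qquad(g_i-g_m,s_m)\ge h_m\quad(i>m).$$
Therefore
$$f_k-l_i(x_k)=\begin{cases}\sum_{m=i}^{k-1}(g_m-g_i,s_m)\ge0,&i<k,\\[4pt]\sum_{m=k}^{i-1}(g_i-g_m,s_m)\ge h_k,&i>k .\end{cases}\tag{14}$$
The slopes are bounded, so $F=\sup_il_i$ is finite, convex and Lipschitz. It satisfies $F(x_k)=f_k$ and $g_k\in\partial F(x_k)$. Every slope has second coordinate at least $1$, so
$$F\big(\bar x-(0,\tau)\big)\le F(\bar x)-\tau\quad\text{for all }\tau\ge0 .\tag{15}$$

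Define
$$f(x)=\max\{F(x),\ |x-\bar x|-C\}.$$
Choose $C$ so large that $f=F$ on an open ball containing all the $x_k$, $\bar x$ and $\bar x-(0,E)$. Then $f$ is coercive, Lipschitz and convex, and $f^*\le f(\bar x)-E$. The $x_k$ are distinct because $f_k$ strictly decreases, so we may set $g(x_k)=g_k$.

By (14), $f=\max_{i\le k}l_i$ near $x_k$. In particular $\nabla f(x_1)=g_1$. For $k>1$, (12) gives $(g_k,s_{k-1})>(g_i,s_{k-1})$ for all $i<k$. So $l_k$ is the only active piece at $x_k+\tau s_{k-1}$ for small $\tau>0$. Thus $g_k$ is a limit of gradients.

*The matrices.* We claim that (4) produces
$$B_{2j+1}=\frac{\Lambda-1}{h_{2j}}\,a_ja_j^T+\frac{w_jw_j^T}{rh_{2j-1}}\quad(j\ge0),\tag{16}$$
$$B_{2j}=\frac{w_{j-1}w_{j-1}^T}{rh_{2j-3}}+\frac{w_jw_j^T}{rh_{2j-1}}\quad(j\ge1).\tag{17}$$
We define $B_1$ by (16). It is positive definite because $a_0=(1,1)$ and $w_0=(\Lambda-2,\Lambda-1)$ are independent.

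For $k=2j$ or $2j+1$, the step $s_k$ is orthogonal to $w_j$, but not to the vector in the first term of $B_k$. The subtraction in (4) therefore removes exactly that first term. The added term is determined by
$$y_{2j}=-(\Lambda-1)a_j,\qquad(y_{2j},s_{2j})=(\Lambda-1)h_{2j},$$
$$y_{2j+1}=w_{j+1},\qquad(y_{2j+1},s_{2j+1})=rh_{2j+1}.$$
This proves (16) and (17) by induction.

From (11), (13), (16) and (17) we obtain
$$-\theta_kB_ks_k=\begin{cases}g_k,&k=2j+1,\\[4pt]\dfrac{\Lambda}{2r}w_{j-1}=\Big(1-\dfrac1r\Big)g_{k-1}+\dfrac1r\,g_k,&k=2j .\end{cases}\tag{18}$$
For the last equality, note that the right side is $a_{j-1}+w_j/r$. Both sides have product $0$ with $u_{j-1}$ and product $-\Lambda$ with $u_j$, and these two vectors form a basis.

*The run.* Suppose the algorithm has reached $x_k$ with matrix $B_k$ and cuts $l_1,\dots,l_k$. By (14), the largest cut value at $x_{k+1}$ is $f_{k+1}$. It is attained by $l_k$ and, when $k$ is even, also by $l_{k-1}$, in view of (12).

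So (18) expresses $-\theta_kB_ks_k$ as a convex combination of slopes of cuts active at $x_k+s_k$. This is the optimality condition for (1), whose solution is unique. Hence
$$d_k=s_k,\qquad\delta_k=f_k-f_{k+1}>0 .$$

Condition (b) holds at $t=1$, since $m_2<1$. For odd $k$, we have $(g_{k+1},d_k)>0$. For even $k$, we have $(g_{k+1},d_k)=-\delta_k/\Lambda\ge-m_1\delta_k$. So (a) also holds, and the algorithm moves to $x_{k+1}$. Q.E.D.

### 4.2. Consequences

With $\varepsilon=0$, the iteration for given weights is invariant under affine changes of variables. The example can therefore be moved to any prescribed $x_1$ and $B_1$, including the choice $B_1=I$ of [8]. It extends to $\mathbb R^N$, $N>2$, by letting $F$ ignore the extra coordinates and taking $B_1$ block diagonal before changing variables.

For $\theta_k=1$, the example is a run of the 1978 method. Since $\delta_k\to0$, its stopping test is met for every positive tolerance, always at a point whose error is at least $E$. Thus the line search does not supply the hypothesis of 1.4, and that hypothesis cannot simply be deleted.

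**Theorem 10:** *Fix $N\ge2$, $x_1$, a positive definite $B_1$, $0<m_2<m_1<1$, and a nonincreasing sequence of weights in $(0,1]$. Every run with $\varepsilon=0$, on every coercive convex function $f:\mathbb R^N\to\mathbb R$, is minimizing if and only if $\theta_k\to0$.*

*Proof:* Sufficiency is Theorem 4. If the weights do not tend to zero, they have a positive lower bound, and Theorem 9 applies as just explained. Q.E.D.

One quantitative question remains. For a constant weight $\theta$, Theorem 7 bounds the limiting error by a multiple of $\sqrt\theta\,LR$. In the example with $\theta_*=\theta$, we may take $L=\sqrt2\Lambda$ and $R=2C$, and (15) gives $f^*\le-C/2$. Since $\Lambda\le5/(m_1\theta)$, the limiting error for large $C$ is at least $R/5\ge m_1\theta LR/36$. We have not determined the exact order between $\theta$ and $\sqrt\theta$.
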